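\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\fT}{f_{\mathcal T}}
\newcommand{\PT}{\prob_{n,\mathcal T}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{\bf A Critical Dimension for Covariate Balancing in Individualized Treatment Rule Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Covariate balancing weights can estimate the value of a fixed treatment rule more precisely than the true importance weights. We ask whether they also produce a better learned rule. For the linear rule that maximizes a weighted value estimate, the answer depends on the number $p$ of covariates. When $p\ge4$, the true importance weights give the smallest constant in the $n^{-2/3}$ regret among all weights that ignore the outcomes, balance to the target population in the limit, and have a bounded moment of some order above two. The bound holds for almost every position of the optimal boundary, allows the linear class to be misspecified, and covers the three-way kernel balancing weights of Chen, Huling, Chen and Yu. The threshold is sharp: for each $p\le3$ we construct such weights with strictly smaller regret. The main tool is a central limit theorem, near a typical hyperplane, that holds for all weight vectors simultaneously.
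\end{abstract}

\section{Introduction}

An \textit{individualized treatment rule} (ITR) assigns treatment on the basis of a subject's covariates. A standard way to learn one is to estimate the value of each candidate by a weighted average of outcomes, and to maximize this estimate over an interpretable class such as the linear rules \citep{zhao,kt}. If the rule is meant for a population other than the one sampled, the natural choice is the \textit{importance weights}, which divide the density ratio of the two populations by the probability of the treatment received. \citet{chen} replace them by kernel balancing weights that draw the treated group, the control group and the target sample toward one another. They prove that these weights converge to the importance weights whenever the target sample enters the objective, and they argue that better balance within the sample makes treatment comparisons more precise.

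For a fixed estimand this argument has firm support. Weighting by a nonparametrically estimated propensity score is efficient, while weighting by the true score generally is not \citep{hir}. Balancing weights can achieve the same gain without using the outcomes \citep{chan,hmz}. However, the error decomposition of \citet{chen} shows that ITR learning requires balance on products of a rule and a mean outcome. These functions jump across a boundary whose position is unknown when the weights are computed. Can one weight vector balance them well enough to improve the learned rule?

Existing results point toward a positive answer without settling the question. The regret bounds of \citet{aw} improve with the efficiency of the value estimator, and \citet{zhang} obtain efficient value estimates by balancing. Closest to our question, \citet{frx} prove that an estimated propensity score lowers the limiting regret of smooth randomized rules. For deterministic rules they show that it lowers the expected supremum of the welfare process, which gives an upper bound on regret of order $n^{-1/2}$. The actual regret at a fixed distribution is of smaller order, as \citet{lc} emphasize. For linear rules it follows the cube-root theory of \citet{kp}, which \citet{crippa} develops for threshold rules. Among recent studies of the limits of balancing, \citet{cyt} bounds how quickly any experimental design can approach efficiency for the average effect, and \citet{sohn} examine how weights affect the bias of a conditional effect learner. To our knowledge, no earlier work bounds the regret of the learned rule from below over data-dependent weights.

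We prove such a bound, with the exact constant. With four or more covariates, no stable balancing weights that ignore the outcomes improve on the true importance weights. This remains true if the propensity score and both covariate densities are known and the mean outcomes are infinitely differentiable. The gain discovered by \citet{hir} is therefore lost in passing from evaluation to learning. With three covariates a strict improvement is possible, and with one or two the whole contribution of the mean outcomes can be removed.

The difficulty is that each weight may depend on the entire sample in an arbitrary way. We handle this by fixing the data and drawing the optimal boundary at random, as in Le Cam's almost everywhere convolution theorem \citep[Chapter 8]{vdv}. Our bounds over all weight vectors are in the spirit of the selection theorem of \citet{bourgain}. Their proofs use Maurey's sparsification idea \citep{pisier}, the symmetrization argument of \citet{gz}, the product device of \citet{mcleish}, and the classical smoothing property of the Radon transform \citep{natterer}.

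\section{Preliminaries}

We observe an i.i.d.\ source sample $(X_i,A_i,Y_i)$, $i=1,\dots,n$, with covariates in $\X=[-1,1]^p$ and a binary treatment. We also observe an independent i.i.d.\ target sample of $n_t$ covariate vectors, with density $\fT$ and empirical distribution $\PT$. Let $f_a(x)$ be the source density multiplied by $\prob(A=a\mid X=x)$. The importance weights are $w_i^*=w^*(A_i,X_i)$, where $w^*(a,x)=\fT(x)/f_a(x)$. As in \citet{chen}, unconfoundedness and mean exchangeability give the quantities below their causal meaning.

Write $x=(z,x_p)$ and $\bar z=(1,z^\T)^\T\in\R^p$. We consider the linear rules
\[
d_\beta(x)=\ind\{x_p\le\beta^\T\bar z\},\qquad\beta\in\mathcal B,
\]
where $\mathcal B\subset\R^p$ is compact. To express that the best rule is unknown, we take a family of outcome models indexed by its coefficient $\theta\in\Theta$. Here $\Theta$ is an open ball, which may be arbitrarily small, whose closure lies in the interior of $\mathcal B\cap\{\beta:\|\beta\|_1\le1\}$.

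\begin{assumption}\label{a:design}
(Design) The functions $\fT,f_0,f_1$ are positive and continuously differentiable on $\X$, and $n/n_t\to\varrho\in[0,\infty)$.
\end{assumption}

\begin{assumption}\label{a:outcome}
(Outcomes) $Y=\mu_{A,\theta}(X)+\varepsilon$, where $\mu_{a,\theta}(x)$ is infinitely differentiable in $(\theta,x)\in\R^{2p}$ and the law of $(X,A,\varepsilon)$ does not depend on $\theta$. Given $X=x$ and $A=a$, the error has mean zero, a positive continuous variance $\sigma_a^2(x)$, and a uniformly bounded fourth moment.
\end{assumption}

Let $\tau_\theta=\mu_{1,\theta}-\mu_{0,\theta}$. The target value of $d_\theta$ exceeds that of $d_\beta$ by
\[
\Reg_\theta(\beta)=\int_\X\tau_\theta\,(d_\theta-d_\beta)\,\fT\dd x .
\]

\begin{assumption}\label{a:sep}
(Separated optimum) For some $c_0>0$, $\Reg_\theta(\beta)\ge c_0|\beta-\theta|^2$ for all $\theta\in\Theta$ and $\beta\in\mathcal B$.
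\end{assumption}

Thus $d_\theta$ is best in its class, but it need not equal the unrestricted optimal rule $\ind\{\tau_\theta\ge0\}$. The regret is twice continuously differentiable near $\beta=\theta$. We denote its Hessian there by $V_\theta$ and put $Q_\theta(t)=t^\T V_\theta t/2$.

Given real weights $w_1,\dots,w_n$, let $\hat\beta$ be any measurable maximizer over $\mathcal B$ of
\[
\widehat{\mathcal V}_n(\beta;w)=\frac1n\sum_{i=1}^nw_i\ind\{A_i=d_\beta(X_i)\}Y_i ,
\]
and let $\mathcal R_n(\theta;w)=n^{2/3}\,\E_\theta\Reg_\theta(\hat\beta)$ be the scaled expected regret. We compare all weighting methods with the following properties.

\begin{assumption}\label{a:w}
(Outcome-free balancing weights)
\begin{itemize}
\item[(i)] The weights are a function, not depending on $\theta$, of $(X_i,A_i)_{i\le n}$, the target sample and an independent random seed.
\item[(ii)] $n^{-1}\sum_{i:A_i=a}w_i\phi(X_i)\to\int_\X\phi\fT$ in probability for $a=0,1$ and every continuous $\phi$.
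\item[(iii)] $n^{-1}\sum_i|w_i|^q=O_p(1)$ for some $q>2$.
\end{itemize}
\end{assumption}

The weights may be negative and may use knowledge of $\fT,f_0,f_1$. No rate is required in (ii), and the weights need not converge to any function of $(A_i,X_i)$.

Finally we describe the limits. For a positive function $v$ on $\X$ that is integrable on the boundary of $d_\theta$, let $G_{\theta,v}$ be the continuous centered Gaussian process on $\R^p$ with $G_{\theta,v}(0)=0$ and variogram
\begin{equation}\label{eq:variogram}
\E\{G_{\theta,v}(t'+t)-G_{\theta,v}(t')\}^2=\gamma_{\theta,v}(t)=\int_{[-1,1]^{p-1}}v(z,\theta^\T\bar z)\,|\bar z^\T t|\dd z .
\end{equation}
When $p=1$ the right side means $v(\theta)|t|$. Let $Z_{\theta,v}$ maximize $G_{\theta,v}-Q_\theta$, and set $R_\theta(v)=\E Q_\theta(Z_{\theta,v})$. Lemma \ref{l:gauss} in the Supplementary Material shows that $R_\theta$ is monotone in $v$ and that $R_\theta(cv)=c^{2/3}R_\theta(v)$. Two choices of $v$ matter:
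\[
v^*_\theta=\sum_{a=0}^1\frac{\fT^2}{f_a}\,(\mu_{a,\theta}^2+\sigma_a^2),
\qquad
v^\circ=\sum_{a=0}^1\frac{\fT^2}{f_a}\,\sigma_a^2 .
\]
Our benchmark is a standard application of the theory of \citet{kp}.

\begin{proposition}\label{p:oracle}
Under Assumptions \ref{a:design}--\ref{a:sep}, $\mathcal R_n(\theta;w^*)\to R_\theta(v^*_\theta)$ for every $p\ge1$ and $\theta\in\Theta$.
\end{proposition}

\section{Main results}\label{sec:main}

Put $\delta=n^{-1/3}$ and $\Delta_{\theta,t}=d_{\theta+\delta t}-d_\theta$. The scaled error $(\hat\beta-\theta)/\delta$ maximizes
\begin{equation}\label{eq:M}
\begin{aligned}
M_n(\theta,t)&=\delta^{-2}\{\widehat{\mathcal V}_n(\theta+\delta t;w)-\widehat{\mathcal V}_n(\theta;w)\}\\
&=\delta\sum_i(2A_i-1)w_i\,\mu_{A_i,\theta}(X_i)\Delta_{\theta,t}(X_i)
+\delta\sum_i(2A_i-1)w_i\,\varepsilon_i\Delta_{\theta,t}(X_i).
\end{aligned}
\end{equation}
Under the importance weights, the second sum accounts for the part $v^\circ$ of $v_\theta^*$. The first sum supplies the drift $-Q_\theta$, and its chance imbalance accounts for $v^*_\theta-v^\circ$. This last part is what balancing might remove.

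A comparison of lengths suggests when that is possible. The function $\Delta_{\theta,t}$ is supported on a slab of width $n^{-1/3}$, while neighboring observations are about $n^{-1/p}$ apart. If $p\le2$, a subject in the slab has many neighbors in the slab against which it can be balanced. If $p\ge4$, its nearest neighbors typically lie outside. The same threshold appears when the fluctuation $n^{1/3}$ of a count in the slab is compared with the half-space discrepancy bound $n^{1/2-1/(2p)}$ of \citet{alexander}. These comparisons are only motivation, since neither controls the maximizer of \eqref{eq:M}.

\subsection{General case: four or more covariates}

\begin{theorem}\label{t:lower}
Let $p\ge4$ and suppose Assumptions \ref{a:design}--\ref{a:w} hold. For every measurable $\Theta'\subset\Theta$,
\begin{equation}\label{eq:lower}
\liminf_{n\to\infty}\int_{\Theta'}\mathcal R_n(\theta;w)\dd\theta\ \ge\ \int_{\Theta'}R_\theta(v_\theta^*)\dd\theta .
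\end{equation}
In particular, for Lebesgue almost every $\theta\in\Theta$,
\begin{equation}\label{eq:ae}
\limsup_{n\to\infty}\mathcal R_n(\theta;w)\ \ge\ \lim_{n\to\infty}\mathcal R_n(\theta;w^*).
\end{equation}
\end{theorem}

All proofs are in the Supplementary Material. The proof of Theorem \ref{t:lower} also explains what the weights can change. With the data fixed and $\theta$ drawn at random, the criterion behaves along subsequences as
\[
G_{\theta,v}(t)+\xi^\T t-Q_\theta(t),\qquad v\ge v^*_\theta .
\]
The function $v$ is determined by the local mean square of the weights. Every other feature of the weights, including all the dependence created by balancing, enters through the slope $\xi$. Given $\theta$, this slope is independent of the Gaussian process. It therefore adds an independent shift to the learned coefficient and cannot cancel any of its error.

\subsection{Special case: three-way kernel balancing}

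Let $\prob^{(w)}_{n,a}$ place mass $w_i/n$ at each $X_i$ with $A_i=a$, and let MMD be the maximum mean discrepancy of a reproducing kernel Hilbert space $\mathcal H$. The weights $\hat w$ of \citet{chen} minimize
\begin{equation}\label{eq:three}
\alpha\sum_{a=0}^1\mathrm{MMD}(\prob^{(w)}_{n,a},\PT)^2+(1-\alpha)\,\mathrm{MMD}(\prob^{(w)}_{n,1},\prob^{(w)}_{n,0})^2+\frac\lambda{n^2}\sum_iw_i^2
\end{equation}
over $w\in\R^n$, subject to the weights in each treatment group summing to $n$.

\begin{corollary}\label{c:kernel}
Suppose Assumptions \ref{a:design}--\ref{a:sep} hold. Fix $\alpha\in(0,1]$, $\lambda>0$, and a Gaussian or Mat\'ern kernel. Then $\hat w$ satisfies Assumption \ref{a:w}. Hence \eqref{eq:lower} and \eqref{eq:ae} hold for $\hat w$ when $p\ge4$.
\end{corollary}

The endpoint $\alpha=0$ is excluded because it balances to the overlap population instead of the target.

\subsection{Fewer than four covariates: the threshold is sharp}

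For $p\le2$, partition $\X$ into congruent cubes with side of order $n^{-2/5}$. If $X_i$ lies in the cell $B$, define the stratified weight
\[
w_i^{\rm str}=\frac{n\,\PT(B)}{\#\{j:X_j\in B,\ A_j=A_i\}}.
\]
For $p=3$, cells as narrow as the slab contain too few subjects. We instead use one half of the sample to offset the smoothed imbalance of the other half. Take $n$ even, discarding one subject if necessary. Fix $L\ge1$, let $\varphi_h$ be the $N(0,h^2I_3)$ density with $h=L\delta$, and put
\[
D_a(x)=\frac2n\sum_{j\le n/2}\ind\{A_j=a\}w_j^*\varphi_h(x-X_j)-\int_\X\varphi_h(x-x')\fT(x')\dd x' .
\]
Let $w_i^L=w_i^*$ for $i\le n/2$, and $w_i^L=w_i^*-D_{A_i}(X_i)/f_{A_i}(X_i)$ for $i>n/2$.

\begin{theorem}\label{t:upper}
Suppose Assumptions \ref{a:design}--\ref{a:sep} hold and
$\inf_{\theta\in\Theta}\int(\mu_{0,\theta}^2+\mu_{1,\theta}^2)(z,\theta^\T\bar z)\dd z>0$.
\begin{itemize}
\item[(a)] If $p\le2$, then $w^{\rm str}$ satisfies Assumption \ref{a:w}, and for every $\theta\in\Theta$,
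\[
\mathcal R_n(\theta;w^{\rm str})\to R_\theta(v^\circ+\varrho\,\tau_\theta^2\fT).
\]
If $\varrho=0$ or $d_\theta$ is the unrestricted optimal rule, this limit is $R_\theta(v^\circ)<R_\theta(v_\theta^*)$.
\item[(b)] If $p=3$, then $w^L$ satisfies Assumption \ref{a:w}. There are $c_1>0$ and $L_0$ such that, for every $L\ge L_0$ and $\theta\in\Theta$,
\[
\lim_{n\to\infty}\mathcal R_n(\theta;w^L)\le R_\theta(v^*_\theta)-c_1/L .
\]
\end{itemize}
\end{theorem}

Assumption \ref{a:w} allows the target sample to be replaced by $n^2$ simulated draws from $\fT$, which makes $\varrho=0$. Under the conditions of Theorem \ref{t:upper}, therefore, \emph{the importance weights are optimal among outcome-free balancing weights, in the sense of \eqref{eq:ae}, if and only if $p\ge4$.}

\section{Example: a constant main effect}

Let $\mathcal B=\{\beta:\|\beta\|_1\le1\}$, $\sigma_a\equiv\sigma$, and
\[
\mu_{a,\theta}(x)=m+(a-\tfrac12)(\theta^\T\bar z-x_p),\qquad m\ne0 .
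\]
The linear class is correctly specified, and Assumption \ref{a:sep} holds for any design satisfying Assumption \ref{a:design}. On the optimal boundary $v_\theta^*=(1+m^2/\sigma^2)v^\circ$, so
\[
R_\theta(v_\theta^*)=(1+m^2/\sigma^2)^{2/3}R_\theta(v^\circ).
\]
For $m=1$ and $\sigma=1/2$ the factor is $5^{2/3}\approx2.92$, and it is unbounded as $m$ grows.

A constant main effect disappears from a weighted estimate of the average treatment effect as soon as the weights have equal totals in the two groups. For the learned rule, stratification removes its cost when $p\le2$. When $p\ge4$, every method satisfying Assumption \ref{a:w} pays the full factor in the sense of Theorem \ref{t:lower}. Yet subtracting $m$ from the outcomes and using $w^*$ gives $R_\theta(v^\circ)$ in every dimension, by Proposition \ref{p:oracle}.

\section{Discussion}

Balancing and outcome regression can substitute for each other when estimating an average effect. Our results show that they cannot do so when a linear rule in four or more covariates is learned by value maximization. Kernel balancing remains useful there because it approximates unknown importance weights without a parametric model. To reduce the regret constant further within this approach, one must leave Assumption \ref{a:w} or alter the outcomes, for instance by residualizing them \citep{zhou}.

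Theorem \ref{t:lower} concerns one weight vector and exact maximization. It does not cover weights recomputed for each candidate rule \citep{kallus}, smoothed criteria \citep{crippa}, or the logistic surrogate in the numerical work of \citet{chen}. We have not determined the best possible constant for $p\le3$, and the construction for $p=3$ serves only to locate the threshold. Whether other rule classes, such as trees, have a critical dimension is also open.

\section*{Supplementary material}
The Supplementary Material, which follows the references, proves Proposition \ref{p:oracle} and the results of Section \ref{sec:main}.

\newpage
\appendix
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{equation}{0}

\noindent{\large Supplementary Material}

\section{Technical proofs}

We use the following conventions.
\begin{itemize}
\item $C$ is a constant that does not depend on $n$ and may change between appearances. Recall that $n\delta^3=1$.
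\item For $c\in\R^n$, $|c|_q=(n^{-1}\sum_i|c_i|^q)^{1/q}$. The $L^2$ Sobolev space of order $\ell$ is $H^\ell$.
\item Densities are set to zero outside $\X$, and $\Delta_{\theta,t}$ is set to zero outside $\X'=(-2,2)^p$.
\item $e_1,e_2,\dots$ are independent random signs, independent of everything else.
\item The local parameter ranges over $|t|<r$ with $r\ge1$, and $\osc_\rho$ is the largest increment of a function over pairs in this ball with $|t-t'|<\rho$.
\end{itemize}

For $|t|<r$, $|\Delta_{\theta,t}|$ is at most $I_\theta(x)=\ind\{x\in\X',\ |x_p-\theta^\T\bar z|\le Cr\delta\}$, and
\begin{equation}\label{s:slab}
\sup_\theta\int I_\theta(x)\dd x+\sup_x\int_\Theta I_\theta(x)\dd\theta\le Cr\delta .
\end{equation}
Half-spaces form a VC class. Dudley's entropy bound \citep[Sections 2.2 and 2.6]{vw} therefore gives, for any points $x_i$ and numbers $y_i$,
\begin{equation}\label{s:max}
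\E_e\sup_{|t|<r}\Big|\sum_ie_iy_i\Delta_{\theta,t}(x_i)\Big|^2\le C\Sigma,\qquad\Sigma=\sum_iy_i^2I_\theta(x_i).
\end{equation}
It also bounds the mean square of $\osc_\rho$ of this sum by $C(\Sigma\Sigma_\rho)^{1/2}$, where $\Sigma_\rho$ is the supremum of $\sum_iy_i^2|\Delta_{\theta,t}-\Delta_{\theta,t'}|(x_i)$ over $|t-t'|<\rho$.

Now fix $r$, let $x_1,\dots,x_n$ be i.i.d.\ with bounded density, and let the $y_i$ be random with $\E\sum_iy_i^4I_\theta(x_i)\le Cn\delta$. Each difference in $\Sigma_\rho$ is supported on one of a fixed number of slabs of width $C\rho\delta$. The largest count in these slabs has mean at most $Cn\delta\{\rho+o(1)\}$. Applying the Cauchy--Schwarz inequality twice,
\begin{equation}\label{s:osc}
\E\,\osc_\rho\Big(\delta\sum_ie_iy_i\Delta_{\theta,\cdot}(x_i)\Big)^2\le C\rho^{1/4}+o(1),
\end{equation}
uniformly in $\theta$ and over densities with a common bound.

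\subsection{Proof of Theorem \ref{t:lower}}

The argument has four steps.
\begin{itemize}
\item[] Step 1. Split the criterion into a smooth part and a rough part.
\item[] Step 2. Pass to a deterministic sequence of data sets.
\item[] Step 3. Find the joint limit of the two parts when $\theta$ is random.
\item[] Step 4. Compare the limiting regret with the benchmark.
\end{itemize}
The five lemmas that it uses are stated and proved after the main proof. In this subsection constants may depend on $r$.

\begin{proof}
\textbf{Step 1.}
For a function $F(\theta,t)$ put
\[
\|F\|^2=\int_\Theta\sup_{|t|<r}F(\theta,t)^2\dd\theta,\qquad
\|F\|_\rho^2=\int_\Theta\osc_\rho\{F(\theta,\cdot)\}^2\dd\theta .
\]
Call $b_\theta(x)$ an \emph{amplitude} if it belongs to $C_c^\infty(\R^p\times\X')$. Let $\kappa$ be a real, even Schwartz function whose Fourier transform equals one on the unit ball. Put $\kappa_h=h^{-p}\kappa(\cdot/h)$ with $h=n^{-1/p}\log n$. Because $p\ge4$,
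\begin{equation}\label{s:scales}
\delta/h\to0,\qquad h^{(p-1)/2}/\delta\to0 .
\end{equation}
For an amplitude $b$ and $c\in\R^n$, define
\[
k_b(x)(\theta,t)=\delta\{b_\theta\Delta_{\theta,t}-\kappa_h*(b_\theta\Delta_{\theta,t})\}(x),
\qquad u_c=\frac1n\sum_ic_i\kappa_h(\cdot-X_i).
\]
Then
\begin{equation}\label{s:split}
\delta\sum_ic_i(b_\theta\Delta_{\theta,t})(X_i)
=\underbrace{\sum_ic_ik_b(X_i)}_{N_b[c]}+\underbrace{\delta^{-2}\int b_\theta\Delta_{\theta,t}\,u_c\dd x}_{L_b[c]} .
\end{equation}
With probability tending to one, every cube in a grid of mesh $h$ contains at most $Cnh^p$ observations, by Chernoff's bound. On that event $n^{-1}\sum_i|\kappa_h(\cdot-X_i)|\le C$, and Cauchy--Schwarz gives
\begin{equation}\label{s:u}
\|u_c\|_{L^2}\le C|c|_2\quad\text{for all }c\in\R^n .
\end{equation}

Choose amplitudes $b_1,b_2,b_3$ equal to $\mu_{1,\theta},\mu_{0,\theta},1$ on $\bar\Theta\times\X$, and define $c_1,c_2,c_3\in\R^n$ by
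\[
c_{1i}=A_iw_i,\qquad c_{2i}=-(1-A_i)w_i,\qquad c_{3i}=(2A_i-1)w_i\varepsilon_i .
\]
These vectors do not depend on $\theta$. By \eqref{eq:M} and \eqref{s:split}, $M_n=N_n+L_n$, where $N_n=\sum_jN_{b_j}[c_j]$ and $L_n=\sum_jL_{b_j}[c_j]$. With the operators of Lemma \ref{l:radon}, define the slope
\[
\xi_n=\delta^{-1}\sum_jJ_1^{b_j}u_{c_j}.
\]
If $\max_j|c_j|_2\le C$ and \eqref{s:u} holds, then $\delta\xi_n$ lies in a fixed ball of $H^{(p-1)/2}(\Theta)$. Such a ball has $\epsilon$-entropy $O(\epsilon^{-2p/(p-1)})$ in $L^2$ \citep{bs}. It thus has a net of at most $e^n$ points with mesh $O(n^{-(p-1)/(2p)})=o(\delta)$. Consequently there is a \emph{nonrandom} set $\Xi_n$ with
\begin{equation}\label{s:net}
\#\Xi_n\le e^n,\qquad\min_{\xi\in\Xi_n}\|\xi_n-\xi\|_{L^2(\Theta)}=o(1).
\end{equation}

\medskip\noindent\textbf{Step 2.}
We may assume that $\Theta'$ has positive measure and that $q\le4$. Fix $q'\in(2,q)$. Use the same $(X_i,A_i,\varepsilon_i)$ for all $\theta$, and write $\hat\beta_\theta$ for the resulting maximizer. Regret is nonnegative, so \eqref{eq:lower} follows if, for every $\epsilon>0$, the event
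\begin{equation}\label{s:bad}
\delta^{-2}\int_{\Theta'}\Reg_\theta(\hat\beta_\theta)\dd\theta<\int_{\Theta'}R_\theta(v_\theta^*)\dd\theta-\epsilon
\end{equation}
has probability tending to zero. Suppose instead that its probability exceeds some $\epsilon_0>0$ along a subsequence.

Condition on the covariates, treatments and seed. Assumptions \ref{a:outcome} and \ref{a:w} give $|c_j|_q=O_p(1)$. For continuous $\phi$ they also give
\begin{equation}\label{s:noise}
\frac1n\sum_{i:A_i=a}\phi(X_i)\zeta_i\to0\ \text{ in probability, for }\
\zeta_i=w_i\varepsilon_i,\ \ w_i^2\varepsilon_i,\ \ w_i^2\{\varepsilon_i^2-\sigma_a^2(X_i)\},
\end{equation}
because the conditional variances are $O_p(n^{4/q-2})$.

We can now select, for each large $n$ in the subsequence, one realization of the data in the event \eqref{s:bad}, so that the resulting deterministic sequence has these properties.
\begin{itemize}
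\item[(P1)] $\max_j|c_j|_q\le C$, and \eqref{s:u} and \eqref{s:net} hold. The empirical law of $(X_i,A_i)$ converges weakly to the population law. The limits in Assumption \ref{a:w}(ii) and \eqref{s:noise} hold.
\item[(P2)] For each integer $r$ and each amplitude $b_j$ or $b_jb_k$, the bound of Lemma \ref{l:uniform}(i) holds for large $n$, and
$\lim_{\rho\to0}\limsup_n\sup_{c\in[-1,1]^n}\|N_b[c]\|_\rho=0$.
\item[(P3)] The limits in Lemma \ref{l:clt} hold for all rational $\lambda_l,t_l$, all grids $\mathcal C=M^{-1}\mathbb Z\cap[-M,M]$ with integer $M$, and the families $\{\ind_{\Theta'}(\theta)\phi(\theta,\xi(\theta)):\xi\in\Xi_n\}$. Here $\phi$ ranges over a countable set of bounded Lipschitz functions that is dense in $C(\bar\Theta\times(\R^p\cup\{\infty\}))$.
\end{itemize}
To justify the selection, first choose $C$ so that the moment bound fails with probability below $\epsilon_0/4$. By Lemma \ref{l:uniform}(ii) and Markov's inequality, the bounds $\sup_c\|N_b[c]\|_\rho\le C_r\rho^{1/16}$ have limiting failure probabilities whose sum, over integers $r$ and dyadic $\rho\le1$, is below $\epsilon_0/4$ for suitable $C_r$. What remains is a countable list of limits in probability and of events with probability tending to one. Impose the first $l_n$ requirements of these lists with tolerance $1/l_n$, where $l_n\to\infty$ slowly enough. The resulting event meets \eqref{s:bad}.

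From here on the data are fixed, and we pass to further subsequences freely.

\medskip\noindent\textbf{Step 3.}
\emph{The smooth part.} By (P1), $(u_{c_1},u_{c_2},u_{c_3})$ is bounded in $L^2$ and converges to $(\fT,-\fT,0)$ against smooth test functions, hence weakly in $L^2$. Since
$\int\tau_\theta\Delta_{\theta,t}\fT=-\delta^2Q_\theta(t)+o(\delta^2)$
uniformly, the expansion in Lemma \ref{l:radon} identifies $J_2^{b_1}\fT-J_2^{b_2}\fT=-V_\theta$. The operators $J_2^b$ are compact, so that lemma yields
\begin{equation}\label{s:smooth}
\|L_n(\theta,t)-\xi_n(\theta)^\T t+Q_\theta(t)\|\to0 .
\end{equation}

\emph{The variance of the rough part.} Round each entry of $c_j$ to the nearest point of $M^{-1}\mathbb Z\cap[-M,M]$, obtaining $c_j^M$. Then
\begin{equation}\label{s:trunc}
\lim_{M\to\infty}\limsup_n|c_j-c_j^M|_{q'}=0 .
\end{equation}
Along a subsequence, for every $M,j,k$, the measure with mass $c^M_{ji}c^M_{ki}/n$ at $X_i$ converges weakly to a measure with bounded density $B_{jk}^M$. By \eqref{s:trunc}, $B^M_{jk}$ converges in $L^1$ to some $B_{jk}$, which is the limiting density for the masses $c_{ji}c_{ki}/n$. Put $v_\theta^M=\sum_{j,k}b_{j,\theta}b_{k,\theta}B_{jk}^M$, and define $v_\theta$ from $B_{jk}$ in the same way. By Fubini's theorem, $v_\theta$ is integrable on the boundary of $d_\theta$ for almost every $\theta$, and $\gamma_{\theta,v_\theta^M}(t)\to\gamma_{\theta,v_\theta}(t)$ in $L^1(\Theta)$.

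We claim that, for fixed $M,t,t'$,
\begin{equation}\label{s:qv}
\sum_i\Big[\sum_jc_{ji}^M\{k_{b_j}(X_i)(\theta,t)-k_{b_j}(X_i)(\theta,t')\}\Big]^2\to\gamma_{\theta,v_\theta^M}(t-t')\quad\text{in }L^1(\Theta).
\end{equation}
By Lemma \ref{l:kernel}(i) and (iii), deleting the convolution terms from the $k_{b_j}$ changes the left side by $o(1)$ in $L^1$. Let $s(x)=\operatorname{sign}\{\bar z^\T(t-t')\}$, so that $(\Delta_{\theta,t}-\Delta_{\theta,t'})^2=s\,(\Delta_{\theta,t}-\Delta_{\theta,t'})$. What is left is the sum over $j,k$ of
\[
\delta^2\sum_ic'_i\,\{b_{j,\theta}b_{k,\theta}(\Delta_{\theta,t}-\Delta_{\theta,t'})\}(X_i),\qquad c_i'=c_{ji}^Mc_{ki}^Ms(X_i).
\]
This is $\delta$ times an increment of \eqref{s:split}, with amplitude $b=b_jb_k$ and bounded coefficients $c'$. Its rough part is $O(\delta)$ by (P2). Its smooth part is $(t-t')^\T J_1^bu_{c'}+O(\delta)$ in $L^2$, by Lemma \ref{l:radon}. As $s$ is continuous almost everywhere, $u_{c'}\to sB_{jk}^M$ weakly in $L^2$. Compactness of $J_1^b$ and its explicit formula now give \eqref{s:qv}.

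\emph{The joint limit.} Let $\theta$ be uniform on $\Theta'$ and put $\hat t_n=(\hat\beta_\theta-\theta)/\delta$. The processes $N_n(\theta,\cdot)$ vanish at zero. By (P2) and \eqref{s:trunc}, they are asymptotically equicontinuous on every ball. Hence, along a subsequence,
\[
(\theta,\ \xi_n(\theta),\ \hat t_n,\ N_n(\theta,\cdot))\rightsquigarrow(\theta,\xi,\hat t,G).
\]
Here $\xi$ and $\hat t$ take values in the compact space $\R^p\cup\{\infty\}$, the process $G$ is continuous, and the topology for processes is locally uniform convergence.

Fix rational $\lambda_l,t_l$. Let $S_n^M=\sum_{l,j}\lambda_lN_{b_j}[c_j^M](\theta,t_l)$, and let $\Sigma^M(\theta)$ be the variance of $\sum_l\lambda_lG_{\theta,v^M_\theta}(t_l)$. By polarization of \eqref{s:qv}, the sum of squares $U$ in Lemma \ref{l:clt} converges in measure to $\Sigma^M$, which is therefore at most $K$. By (P3) and \eqref{s:net}, for every continuous $\phi$,
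\[
\int_{\Theta'}\phi(\theta,\xi_n)\{e^{\ii S_n^M+\Sigma^M/2}-1\}\dd\theta\to0 .
\]
The integrand is bounded, so approximation in $L^1$ lets us multiply $\phi$ by $e^{-\Sigma^M(\theta)/2}$. Thus $\int_{\Theta'}\phi(\theta,\xi_n)\{e^{\ii S_n^M}-e^{-\Sigma^M/2}\}\dd\theta\to0$. Let $M\to\infty$, using (P2) and \eqref{s:trunc}. This determines the conditional characteristic functions of $G$:
\begin{equation}\label{s:indep}
\text{given }(\theta,\xi),\text{ the process }G\text{ has the law of }G_{\theta,v_\theta}.
\end{equation}

\medskip\noindent\textbf{Step 4.}
We have $B_{12}=0$. By \eqref{s:noise}, $B_{13}=B_{23}=0$ and $B_{33}=\sigma_1^2B_{11}+\sigma_0^2B_{22}$. Hence
\[
v_\theta=(\mu_{1,\theta}^2+\sigma_1^2)B_{11}+(\mu_{0,\theta}^2+\sigma_0^2)B_{22}.
\]
By (P1), the nonnegative masses $A_i(w_i-w_i^*)^2/n$ have limiting density $B_{11}-2\fT^2/f_1+\fT^2/f_1$. So $B_{11}\ge\fT^2/f_1$, and likewise $B_{22}\ge\fT^2/f_0$. For almost every $\theta$ it follows that $v_\theta\ge v^*_\theta$ almost everywhere on the boundary of $d_\theta$.

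Take an almost sure representation of the convergence in Step 3, including the remainder in \eqref{s:smooth} \citep[Section 1.10]{vw}. If $\hat t$ is finite, then so is $\xi$. Otherwise, moving $\hat t_n$ one unit in the direction of $\xi_n$ would eventually increase $M_n$. In that case $\hat t$ maximizes $G(t)+\xi^\T t-Q_\theta(t)$, and the scaled regret tends to $Q_\theta(\hat t)$. If $\hat t=\infty$, the scaled regret tends to infinity by Assumption \ref{a:sep}. Fatou's lemma, \eqref{s:indep} and Lemma \ref{l:gauss} give
\[
\liminf_n\ \delta^{-2}\int_{\Theta'}\Reg_\theta(\hat\beta_\theta)\dd\theta
\ge\int_{\Theta'}R_\theta(v_\theta)\dd\theta\ge\int_{\Theta'}R_\theta(v^*_\theta)\dd\theta .
\]
This contradicts \eqref{s:bad} and proves \eqref{eq:lower}.

If \eqref{eq:ae} failed on a set of positive measure, then by Proposition \ref{p:oracle} there would be $\epsilon>0$, $n_0$ and a set $\Theta'$ of positive measure on which $\mathcal R_n(\theta;w)\le R_\theta(v_\theta^*)-\epsilon$ for all $n\ge n_0$. This contradicts \eqref{eq:lower}.
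\end{proof}

The first lemma is a local form of the Sobolev estimate for the Radon transform \citep[Section II.5]{natterer}.

\begin{lemma}\label{l:radon}
Let $p\ge4$, $\nu=(p+1)/2$, and let $b$ be an amplitude. Put
$J_1^bu(\theta)=\int\bar z\,(b_\theta u)(z,\theta^\T\bar z)\dd z$.
There is a matrix-valued linear operator $J_2^b$ such that, for $u\in L^2(\R^p)$,
\[
\Big\|\int b_\theta\Delta_{\theta,t}u\dd x-\delta\,t^\T J^b_1u(\theta)-\frac{\delta^2}2t^\T J^b_2u(\theta)\,t\Big\|\le C\delta^{5/2}\|u\|_{L^2}.
\]
For $k=1,2$ and $0\le\ell\le\nu-k$, we have $\|J_k^bu\|_{H^\ell(\Theta)}\le C\|u\|_{H^{k+\ell-\nu}}$. In particular, both operators are compact from $L^2(\R^p)$ to $L^2(\Theta)$.
\end{lemma}

\begin{proof}
First replace $b_\theta$ by a fixed $\chi\in C_c^\infty(\X')$, and take $u$ to be a Schwartz function. Let $F(\beta)=\int d_\beta\chi u\dd x$, with $\beta=(\beta_0,\beta')$. Each derivative of $F$ of order $k\ge1$ has the form $\partial_{\beta_0}^{k-1}\int g(z,\beta^\T\bar z)\dd z$, where $g$ is $\chi u$ times a monomial in $z$. Its Fourier transform in $\beta_0$ is $(\ii\omega)^{k-1}\hat g(-\omega\beta',\omega)$. Its squared $L^2$ norm over $\{|\beta'|\le B\}$ is therefore
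\[
\frac1{2\pi}\int_{|\beta'|\le B}\int_\R|\omega|^{2k-2}|\hat g(-\omega\beta',\omega)|^2\dd\omega\dd\beta' .
\]
The part with $|\omega|\le1$ is at most $C\|u\|^2_{H^{k-\nu}}$, since on bounded sets $\hat g$ pairs $u$ with a bounded family of test functions. On the remaining part substitute $\zeta=-\omega\beta'$. The weight becomes $|\omega|^{2k-2-(p-1)}=|\omega|^{2(k-\nu)}$ on the cone $|\zeta|\le B|\omega|$, and we obtain the same bound.

For $|\beta'|\le B$, $F$ vanishes when $\beta_0$ is sufficiently negative, so $\partial_{\beta_0}F$ controls $F$ locally. Multiply $F$ by a smooth cutoff that equals one at all the points $\theta+\delta t$. We have shown that $\|F\|_{H^k}\le C\|u\|_{H^{k-\nu}}$ for integers $k\ge1$. Interpolation extends this to real $k\ge1$, and density extends it to $u\in L^2$ when $k\le\nu$. Taking $J_1u=\nabla F$ and $J_2u=\nabla^2F$ gives the operator bounds. Compactness follows from Rellich's theorem, because $\nu>2$.

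For the remainder, let $\chi_r(t)$ be a smooth cutoff equal to one for $|t|\le r$, and put
\[
m_y(t)=\chi_r(t)\{e^{\ii y^\T t}-1-\ii y^\T t+(y^\T t)^2/2\}.
\]
Then $\|m_y\|_{H^\nu}$ is at most $C|y|^3$ for $|y|\le1$ and at most $C|y|^\nu$ otherwise. As $\nu\ge5/2$, this gives $\|m_{\delta\omega}\|_{H^\nu}\le C\delta^{5/2}(1+|\omega|)^\nu$. As $\nu>p/2$, Sobolev embedding in $t$ followed by Plancherel's identity in $\theta$ bounds the squared norm of the remainder by
\[
C\int|\hat F(\omega)|^2\|m_{\delta\omega}\|_{H^\nu}^2\dd\omega\le C\delta^5\|F\|_{H^\nu}^2\le C\delta^5\|u\|_{L^2}^2 .
\]

A general amplitude can be written as $b_\theta(x)=\chi(x)\iint e^{\ii\omega^\T\theta+\ii\zeta^\T x}\tilde b(\omega,\zeta)\dd\omega\dd\zeta$ with $\tilde b$ rapidly decreasing. Multiplication by either exponential has polynomially growing norm on each Sobolev space. Integrating the preceding bounds against $|\tilde b|$ completes the proof.
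\end{proof}

In the next three lemmas, suprema over $t$ equal suprema over rational $t$, as one sees by approximating the intercept from above. Whenever linear functionals are used, we first restrict $t$ to a finite rational set. No constant or probability bound depends on that set, so the conclusions pass to increasing limits. This removes any issue of measurability.

\begin{lemma}\label{l:kernel}
For an amplitude $b$ there is a sequence $\eta_n\to0$ such that the following hold.
\begin{itemize}
\item[(i)] $|k_b(x)(\theta,t)|\le C\delta$, and $\E_e\|\sum_{i\le m}e_ik_b(x_i)\|\le C(m/n)^{1/2}$ for all $m$ and all $x_1,\dots,x_m$.
\item[(ii)] $\E\,g(k_b(X))^2\le\eta_n^2/n^2$ for every linear functional $g$ of norm at most one.
\item[(iii)] $\sup_x\|\delta\,\kappa_h*(b_\theta\Delta_{\theta,t})(x)\|^2=o(1/n)$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{s:slab} and \eqref{s:max}, $\E_e\|\delta\sum_{i\le m}e_i(b_\theta\Delta_{\theta,t})(x_i-y)\|^2\le Cm\delta^3$ for every $y$. Taking square roots and integrating against $|\kappa_h(y)|$ handles the convolution term, and (i) follows. For (iii), the function $|\kappa_h|*I_\theta(x)$ is at most $C\delta/h$ and has integral at most $C\delta$ in $\theta$. The squared norm is thus $O(\delta^4/h)=o(\delta^3)$.

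For (ii), the source density is bounded, so by duality it suffices to show that $\|\int k_b(x)u(x)\dd x\|=o(\delta^3)$ uniformly over $\|u\|_{L^2}\le1$. This integral equals $\delta\int b_\theta\Delta_{\theta,t}(u-\kappa_h*u)$. The Fourier transform of $u-\kappa_h*u$ vanishes on the ball of radius $1/h$, so $\|u-\kappa_h*u\|_{H^{-\ell}}\le Ch^\ell$ for $\ell\ge0$. Lemma \ref{l:radon} gives the bound
\[
C\delta\{\delta h^{(p-1)/2}+\delta^2h^{(p-3)/2}+\delta^{5/2}\},
\]
which is $o(\delta^3)$ by \eqref{s:scales}.
\end{proof}

\begin{lemma}\label{l:uniform}
Let $b$ be an amplitude and $q'>2$.
\begin{itemize}
\item[(i)] With probability tending to one, $\|N_b[c]\|\le C|c|_{q'}$ simultaneously for all $c\in\R^n$.
\item[(ii)] $\limsup_n\E\sup_{c\in[-1,1]^n}\|N_b[c]\|_\rho\le C\rho^{1/8}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Fix $s\in(1/q',1/2)$ and an integer $j$ with $\varpi=2^{-j}\le(1-2s)/4$. For a set $B$ of indices carrying signs $c_i=\pm1$, write $S_B=\sum_{i\in B}c_ik_b(X_i)$. Let $\Psi(m)$ be the maximum of $\|S_B\|$ over signed sets with $\#B\le m$.

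By Lemma \ref{l:kernel}(i), such a set splits into two parts whose sums differ in norm by at most $C(m/n)^{1/2}$. Keep the smaller part and repeat, $j$ times in all. This gives $B'\subset B$ with $\#B'\le\varpi m$ and $\|S_B-2^jS_{B'}\|\le C(m/n)^{1/2}$. For every signed set $B'$, choose a functional $g_{B'}$ of norm at most one, depending only on $S_{B'}$, with $g_{B'}(S_{B'})=\|S_{B'}\|$. Then
\begin{equation}\label{s:norming}
\|S_B\|\le g_{B'}(S_B)+C(m/n)^{1/2}.
\end{equation}

Fix $m$ and $B'$. Call $i\notin B'$ exceptional if $|g_{B'}(k_b(X_i))|>(m/n)^s/m$. Given $(X_i)_{i\in B'}$, these events are independent, and each has probability at most $\eta_n^2(m/n)^{2-2s}$ by Lemma \ref{l:kernel}(ii). For large $n$, the probability of $m/4$ or more exceptional indices is at most
\[
\{4e\,\eta_n^2(m/n)^{1-2s}\}^{m/4}.
\]
There are at most $\{2en/(\varpi m)\}^{\varpi m}$ signed sets with $\#B'\le\varpi m$. By the choice of $\varpi$, the product of these two bounds is at most $(C\eta_n^{1/2})^m$, whose sum over $m\ge1$ tends to zero.

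With probability tending to one, therefore, for every $m$ and $B'$, the set $B'$ and its exceptional indices together have at most $m/2$ elements. The other indices of $B$ contribute at most $(m/n)^s$ to $g_{B'}(S_B)$. By \eqref{s:norming},
\[
\Psi(m)\le\Psi(\lfloor m/2\rfloor)+C(m/n)^s .
\]
Since $\Psi(0)=0$, we get $\Psi(m)\le C(m/n)^s$. For general $c$, write $c_i=\int_0^\infty\operatorname{sign}(c_i)\ind\{|c_i|>y\}\dd y$. As $q's>1$,
\[
\|N_b[c]\|\le C\int_0^\infty\min\{1,(|c|_{q'}/y)^{q's}\}\dd y\le C|c|_{q'} .
\]

(ii) The supremum equals $\sup_g\sum_i|g(k_b(X_i))|$, taken over linear functionals dominated by $\|\cdot\|_\rho$. These have norm at most two. Symmetrization, the contraction principle and Lemma \ref{l:kernel}(ii) bound its mean by $2\eta_n+4\E\|\sum_ie_ik_b(X_i)\|_\rho$. Apply \eqref{s:osc} to the points $X_i$, and to the points $X_i-y$ followed by integration against $|\kappa_h(y)|$.
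\end{proof}

The next lemma is the central limit theorem for all weight vectors. The factor $g$ in its statement is what yields independence from the slope.

\begin{lemma}\label{l:clt}
Fix amplitudes $b_1,b_2,b_3$, a finite set $\mathcal C\subset\R$, and finitely many $\lambda_l\in\R$ and $t_l\in\R^p$. For $c=(c_{ji})\in\mathcal C^{3n}$ put
\[
y_i(\theta)=\sum_{j,l}\lambda_lc_{ji}k_{b_j}(X_i)(\theta,t_l),\qquad S=\sum_iy_i,\qquad U=\sum_iy_i^2 .
\]
There is a constant $K$ such that $\max_c\operatorname{Leb}\{\theta\in\Theta:U>K\}\to0$ in probability. If $\mathcal G_n$ is a nonrandom family of at most $e^n$ measurable functions on $\Theta$, all bounded by one constant, then
\[
\max_{c\in\mathcal C^{3n}}\ \max_{g\in\mathcal G_n}\Big|\int_\Theta g\,\{e^{\ii S+\min(U,K)/2}-1\}\dd\theta\Big|\to0\quad\text{in probability}.
\]
\end{lemma}

\begin{proof}
Take $r>\max_l|t_l|$. For all $c$ we have $U\le\bar U=C\delta^2\sum_i(I_\theta+|\kappa_h|*I_\theta)(X_i)$. Uniformly in $\theta$, $\bar U$ has bounded mean and variance $O(\delta^2)$. Chebyshev's inequality and Fubini's theorem prove the first claim.

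Fix $c$ and $g$. Let $T_0=g$ and $\chi_i=\ind\{\sum_{j<i}y_j^2\le K\}$, both functions of $\theta$. Process the indices in order. If
\[
\Big|\int_\Theta T_{i-1}\chi_iy_i\dd\theta\Big|\le\eta_n^{1/2}/n,
\]
keep $i$ and set $T_i=T_{i-1}(1+\ii\chi_iy_i)$. Otherwise discard $i$ and set $T_i=T_{i-1}$. Since $|y_i|\le C\delta$, we have $|T_i|^2\le|g|^2\exp(K+C\delta^2)\le C$. By construction,
\begin{equation}\label{s:telescope}
\Big|\int_\Theta(T_n-g)\dd\theta\Big|\le\eta_n^{1/2}.
\end{equation}

The function $T_{i-1}\chi_i$ is bounded and depends only on $X_1,\dots,X_{i-1}$. By Lemma \ref{l:kernel}(ii), the conditional probability of discarding $i$ is at most $C\eta_n$. For fixed $\epsilon\in(0,1)$, the probability of discarding $\epsilon n$ or more indices is thus at most $2^n(C\eta_n)^{\epsilon n}$. This is smaller than every exponential in $n$, while the number of pairs $(c,g)$ is only exponential. So, with probability tending to one, every pair has a discarded set $B$ with $\#B<\epsilon n$.

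Lemma \ref{l:uniform}(i) with $q'=3$ and Lemma \ref{l:kernel}(i) with $m=1$ give, simultaneously for all these sets,
\[
\Big\|\sum_{i\in B}y_i\Big\|_{L^2(\Theta)}\le C\epsilon^{1/3},\qquad\int_\Theta\sum_{i\in B}y_i^2\dd\theta\le C\epsilon .
\]
On $\{U\le K\}$ every $\chi_i$ equals one. There the expansion $1+\ii y=\exp\{\ii y+y^2/2+O(|y|^3)\}$ gives
\[
T_n=g\exp\Big\{\ii\sum_{i\notin B}y_i+\frac12\sum_{i\notin B}y_i^2+O(\delta)\Big\}.
\]
With \eqref{s:telescope}, the maximum in the lemma is at most $\eta_n^{1/2}+C(\epsilon^{1/3}+\delta+\operatorname{Leb}\{\bar U>K\})$. As $\epsilon$ is arbitrary, the result follows.
\end{proof}

For Brownian motion, the identity in part (iii) of the last lemma is known \citep{groeneboom,janson}.

\begin{lemma}\label{l:gauss}
Let $G$ be a continuous centered Gaussian process on $\R^p$ with $G(0)=0$ and stationary increments, whose variogram satisfies $0<\gamma(t)\le C(|t|+|t|^2)$ for $t\ne0$. Let $Q(t)=t^\T Vt/2$ with $V$ positive definite, and put $\Phi(c)=\E\max(G-cQ)$ for $c>0$.
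\begin{itemize}
\item[(i)] For each $\xi\in\R^p$, $G(t)+\xi^\T t-Q(t)$ has almost surely a unique maximizer $Z_\xi$, and
$\E Q(Z_\xi)=\E Q(Z_0)+\xi^\T V^{-1}\xi/2$.
\item[(ii)] $\Phi(c)\ge\Phi(1)+(1-c)\E Q(Z_0)$. For $c\ge1/2$, restricting the maximum to $|t|\le r$ changes $\Phi(c)$ by at most $Ce^{-r^2/C}$.
\item[(iii)] If $\gamma$ is homogeneous of degree one, then $\Phi(c)=3c^{-1/3}\E Q(Z_0)$. Among such variograms, $\E Q(Z_0)$ is monotone in $\gamma$, and replacing $\gamma$ by $c\gamma$ multiplies it by $c^{2/3}$.
\end{itemize}
\end{lemma}

\begin{proof}
Dudley's bound gives $\E\sup_{|t|\le r}|G|\le Cr$ for $r\ge1$. Gaussian concentration on dyadic shells then gives existence of the maximizers, finiteness of their moments, and the tail bound in (ii). Uniqueness is Lemma 2.6 of \citet{kp}. By completing the square and using stationary increments, $Z_\xi$ has the law of $Z_0+V^{-1}\xi$. Since $\gamma$ is even, $Z_0$ is symmetric, and (i) follows. Evaluating $G-cQ$ at $Z_0$ gives the inequality in (ii).

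In (iii), the substitution $t=c^{-2/3}t'$ gives $\Phi(c)=c^{-1/3}\Phi(1)$. The line in (ii) touches this differentiable function at $c=1$, so $\E Q(Z_0)=-\Phi'(1)=\Phi(1)/3$. The Sudakov--Fernique inequality states that, of two Gaussian processes with the same mean function, the one with larger increment variances has the larger expected supremum. Hence $\Phi(1)$ is monotone in $\gamma$. The last assertion follows from the substitution $t=c^{1/3}t'$.
\end{proof}

\subsection{Proof of Corollary \ref{c:kernel}}

\citet{chen} prove that $|\hat w-w^*|_2\to0$. To obtain a moment above two, we use a standard kernel ridge regression argument; compare \citet{hmz}.

For $g=k+\phi$ with $(k,\phi)\in\R\times\mathcal H$, put $\|g\|_*^2=\|g\|_{L^2(\X)}^2+\|\phi\|_{\mathcal H}^2/n$. Let $K_n=n^{p/(2s)}$ for a Mat\'ern kernel with $\mathcal H=H^s(\X)$, $s>p/2$, and let $K_n=(\log n)^{2p}$ for a Gaussian kernel. There are $\tilde g_0,\tilde g_1\in\mathcal H$ and $\epsilon>0$ such that
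\begin{equation}\label{s:approx}
\|g\|_\infty^2\le CK_n\|g\|_*^2,\qquad
\|\tilde g_a-w^*(a,\cdot)\|_\infty+n^{-1/2}\|\tilde g_a\|_{\mathcal H}+(K_n/n)^{1/2}\le CK_n^{-\epsilon}.
\end{equation}
For the Mat\'ern kernel, the first bound follows from the interpolation inequality $\|g\|_\infty\le C\|g\|_{L^2}^{1-p/(2s)}\|g\|_{H^s}^{p/(2s)}$. For the Gaussian kernel, $\phi$ extends to an entire function bounded by $C\|\phi\|_{\mathcal H}$ on the polydisc of radius two. It is therefore within $\|\phi\|_{\mathcal H}/n$ on $\X$ of a polynomial of degree $C\log n$. Such polynomials satisfy $\|P\|_\infty\le C(\log n)^p\|P\|_{L^2}$, by expansion in Legendre polynomials.

For the second bound, extend $w^*(a,\cdot)$ to a compactly supported Lipschitz function and convolve it with a Schwartz kernel that is band-limited to frequency $B$. The error is $O(1/B)$. The norm in $\mathcal H$ is $O(B^s)$ in the Mat\'ern case and $O(e^{CB^2})$ in the Gaussian case. Take $B=n^{1/(4s)}$ in the first case and a small multiple of $(\log n)^{1/2}$ in the second.

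Let $m_a\in\mathcal H$ be the kernel mean of $\prob^{(w)}_{n,a}-\PT$. The discrepancy terms in \eqref{eq:three} equal $\langle\Omega m,m\rangle$, where the $2\times2$ matrix $\Omega$ has diagonal entries $1$ and off-diagonal entries $\alpha-1$. Its eigenvalues are $\alpha$ and $2-\alpha$, so it is positive definite. The first-order conditions give $\hat w_i=\hat g_{A_i}(X_i)$, where $\hat g_a=\hat k_a+\hat\phi_a$ and $\hat\phi=-(n/\lambda)\Omega m$. For pairs $g=(g_0,g_1)$ define
\[
[g,g']=\frac1n\sum_ig_{A_i}(X_i)g'_{A_i}(X_i)+\frac\lambda n\langle\Omega^{-1}\phi,\phi'\rangle .
\]
Together with the normalizing constraints, the first-order conditions imply $[\hat g,g]=\PT(g_0+g_1)$ for every $g$.

Evaluation at a point has squared dual norm at most $CK_n$. The operator Bernstein inequality \citep{minsker} then shows that $n^{-1}\sum_ig_{A_i}(X_i)^2$ differs from its mean by $O_p\{(K_n\log n/n)^{1/2}\}=o_p(1)$, uniformly over $\|g_0\|_*^2+\|g_1\|_*^2\le1$. Thus $[g,g]$ is equivalent to $\|g_0\|_*^2+\|g_1\|_*^2$ with probability tending to one. Moreover,
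\begin{align*}
[\hat g-\tilde g,g]={}&\Big\{\PT(g_0+g_1)-\frac1n\sum_iw_i^*g_{A_i}(X_i)\Big\}\\
&+\frac1n\sum_i\{w_i^*-\tilde g_{A_i}(X_i)\}g_{A_i}(X_i)-\frac\lambda n\langle\Omega^{-1}\tilde g,\phi\rangle .
\end{align*}
The functional in the first line is centered, and its squared dual norm has mean $O(K_n/n)$. Taking $g=\hat g-\tilde g$ and using \eqref{s:approx} gives $\|\hat g_a-\tilde g_a\|_*=O_p(K_n^{-\epsilon})$. Hence $|\hat w-w^*|_2=O_p(K_n^{-\epsilon})$, which implies Assumption \ref{a:w}(ii). Also $\max_i|\hat w_i-w_i^*|=O_p(K_n^{1/2})$, so
\[
|\hat w-w^*|_q^q=O_p(K_n^{(q-2)/2-2\epsilon}).
\]
Assumption \ref{a:w}(iii) follows with $q=2+4\epsilon$, and (i) holds by construction. \qed

\subsection{Proof of Proposition \ref{p:oracle} and Theorem \ref{t:upper}}

Fix $\theta$ and drop it from the notation. For $\theta+\delta t\in\mathcal B$ write $M_n(t)=W_n(t)-\delta^{-2}\Reg(\theta+\delta t)$. Suppose that, outside an event of probability $o(\delta^2)$,
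\begin{equation}\label{s:suff}
\E\sup_{|t|<r}W_n(t)^2\le Cr\ \text{ for all }r\ge1,\qquad W_n\rightsquigarrow G\ \text{ locally uniformly},
\end{equation}
with $G$ as in Lemma \ref{l:gauss}. Assumption \ref{a:sep} and Markov's inequality give $\prob(2^j\le|\hat t_n|<2^{j+1})\le C8^{-j}$. Thus $|\hat t_n|^2$ is uniformly integrable, and so is the scaled regret, which is at most $C|\hat t_n|^2$. The excluded event contributes $o(1)$ because regret is bounded. The argmax theorem \citep[Theorem 3.2.2]{vw} then gives $\mathcal R_n\to\E Q(Z_0)$.

We verify \eqref{s:suff} in three cases. In each, $W_n$ is reduced to sums of conditionally independent centered terms. For these sums, symmetrization with \eqref{s:max} and \eqref{s:osc} gives the moment bound and asymptotic equicontinuity. Their fourth moments add up to $O(n\delta^5)=o(1)$, so Lyapunov's theorem applies once the variances of the increments are identified.

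\medskip\noindent\textbf{(Case 1: importance weights)}
Here $W_n$ is the centered version of the i.i.d.\ sum $\delta\sum_i(2A_i-1)w_i^*Y_i\Delta_t(X_i)$. An increment has variance
\[
\delta^{-1}\int v^*|\Delta_t-\Delta_{t'}|\dd x+O(\delta)\to\gamma_{v^*}(t-t').
\]
This proves Proposition \ref{p:oracle}.

\medskip\noindent\textbf{(Case 2: $p\le2$)}
Let $h\asymp n^{-2/5}$ be the side of the cells. Every expected cell count, in either treatment group or the target sample, is at least of order $n^{1/5}$. Outside an event of probability $o(\delta^2)$, all counts are within a factor $1\pm n^{-1/20}$ of their means. Then $\max_i|w_i^{\rm str}-w_i^*|=o(1)$, which gives Assumption \ref{a:w}.

Condition on the treatments and on the cell of every subject in both samples. The covariates remain independent. Consider
\begin{equation}\label{s:imb}
\frac1n\sum_{i:A_i=a}w_i^{\rm str}(\mu_ad_\beta)(X_i)-\PT(\mu_ad_\beta).
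\end{equation}
The two terms give the same mass to each cell, and the two conditional laws on a cell differ by $O(h)$ in total variation. The oscillation of $\mu_ad_\beta$ is $O(h)$ on cells not cut by the boundary of $d_\beta$, and the cut cells have total mass $O(h)$. So \eqref{s:imb} has conditional mean $O(h^2)$ and conditional variance $O(h/n)$, uniformly in $\beta$. Its summands are $O(1/n)$.

Apply Bernstein's inequality on a grid of mesh $n^{-2}$ in $\mathcal B$, and to the thin slabs that bracket the rules between grid points. The supremum over $\beta$ of the absolute value of \eqref{s:imb} then has $L^2$ norm
\[
O\{h^2+(h\log n/n)^{1/2}+\log n/n\}=o(\delta^2).
\]
Up to an error that vanishes uniformly in $L^2$,
\[
W_n(t)=\delta^{-2}\Big\{\PT(\tau\Delta_t)-\int\tau\Delta_t\fT\Big\}+\delta\sum_i(2A_i-1)w_i^{\rm str}\varepsilon_i\Delta_t(X_i).
\]
The first term has limiting variogram \eqref{eq:variogram} with $v=\varrho\tau^2\fT$. Given all covariates and treatments, the second has limiting variogram $\gamma_{v^\circ}$. This proves the limit in (a).

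If $d_\theta$ is the unrestricted optimal rule, then $\tau$ vanishes on its boundary by continuity. Finally, the hypothesis of the theorem makes $\gamma_{v^*}-\gamma_{v^\circ}$ a norm on $\R^p$. Hence $\gamma_{v^*}\ge(1+\epsilon)\gamma_{v^\circ}$ for some $\epsilon>0$, and Lemma \ref{l:gauss}(iii) gives $R(v^\circ)<R(v^*)$.

\medskip\noindent\textbf{(Case 3: $p=3$)}
Since $nh^3=L^3\ge1$, Rosenthal's inequality bounds each moment of $D_a(x)$ uniformly in $n$ and $x$. Also $\int_\X D_a\phi=O_p(n^{-1/2})$ for bounded $\phi$. Conditioning on the first half of the sample now gives Assumption \ref{a:w} with $q=4$.

Given the first half, the contribution of the second half to $M_n(t)$ has mean
\[
\frac{n\delta}2\sum_a(2a-1)\int_\X(\fT-D_a)\mu_a\Delta_t\dd x .
\]
Thus $W_n=W_n^{(1)}+W_n^{(2)}$, where $W_n^{(2)}$ is that contribution centered conditionally, and $W^{(1)}_n$ is the centered version of
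\[
\delta\sum_{j\le n/2}(2A_j-1)w_j^*\{Y_j\Delta_t(X_j)-\varphi_h*(\ind_\X\mu_{A_j}\Delta_t)(X_j)\}.
\]
The maximal inequalities extend to the convolution by averaging over translations, as in Lemma \ref{l:kernel}.

An increment of $W^{(2)}_n$ has conditional variance
\[
\frac1{2\delta}\sum_a\int_\X\frac{(\fT-D_a)^2}{f_a}(\mu_a^2+\sigma_a^2)|\Delta_t-\Delta_{t'}|\dd x+O_p(\delta).
\]
Observation $j\le n/2$ changes $(\fT-D_a)^2(x)$ by at most $Cn^{-1}\varphi_h(x-X_j)\{1+|D_a^{(-j)}(x)|\}$, where $D_a^{(-j)}$ omits that observation. Replacing it therefore changes the leading term by $O\{1/(n\delta)\}$ in $L^2$. By the Efron--Stein inequality, that term has variance $O(\delta)$. Moreover $\E D_a=0$, and $\E D_a^2\to2L^{-3}\|\varphi_1\|_{L^2}^2\fT^2/f_a$ locally uniformly in the interior of $\X$. The conditional variance thus converges in probability to
\[
\tfrac12\gamma_{v^*}(t-t')+L^{-3}\gamma'(t-t'),\qquad 0\le\gamma'(t)\le C|t|.
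\]

For $W_n^{(1)}$, substitute $x_p=\theta^\T\bar z+\delta y$. As a function of $y$, $\Delta_t-\Delta_{t'}$ is plus or minus the indicator of an interval of length $|\bar z^\T(t-t')|$. In the limit, convolution with $\varphi_h$ becomes convolution in $y$ with $L^{-1}\bar\varphi(\cdot/L)$. Here $\bar\varphi$ is the $N(0,1+|\theta'|^2)$ density and $\theta=(\theta_0,\theta')$. Put
\[
\psi=2\bar\varphi-\bar\varphi*\bar\varphi,\qquad m(z)=(v^*-v^\circ)(z,\theta^\T\bar z).
\]
Expand the square, use dominated convergence, and add the variance of $W_n^{(2)}$. We obtain \eqref{s:suff} with a limit $G_L$ whose variogram is
\[
\gamma_L(t)=\gamma_{v^*}(t)+\frac{\gamma'(t)}{L^3}
-\frac1{2L}\int m(z)\int_0^{|\bar z^\T t|}\!\!\int_0^{|\bar z^\T t|}\psi\Big(\frac{y-y'}L\Big)\dd y\dd y'\dd z .
\]
It satisfies $\gamma_{v^*}(t)/2\le\gamma_L(t)\le C|t|$ uniformly in $L$. Hence $\mathcal R_n(\theta;w^L)\to R_L$, the mean of $Q$ at the maximizer of $G_L-Q$.

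The variogram $\gamma_L$ is not homogeneous, so Lemma \ref{l:gauss}(iii) does not apply to it. We show instead that adding an independent slope to $G_L$ nearly restores the benchmark process. The function $\psi$ is smooth and even, and $\psi(0)=(2-2^{-1/2})\bar\varphi(0)>0$. Let
\[
\Gamma=\frac{\psi(0)}2\int m(z)\,\bar z\bar z^\T\dd z,\qquad\tilde G(t)=G_L(t)+\zeta^\T t,
\]
with $\zeta\sim N(0,\Gamma/L)$ independent of $G_L$. By Taylor's theorem, the variogram of $\tilde G$ is
\[
\gamma_{v^*}(t)+O\{L^{-3}(|t|+|t|^4)\}.
\]
As $\gamma_{v^*}(t)\ge|t|/C$, the ratio of these two variograms is $1+O(L^{-5/2})$ for $|t|\le2L^{1/6}$. Apply the Sudakov--Fernique inequality in both directions on the ball $|t|\le L^{1/6}$. With Lemma \ref{l:gauss}(ii) and (iii), this gives
\[
\tilde\Phi(c):=\E\max(\tilde G-cQ)=3c^{-1/3}R(v^*)+O(L^{-5/2}),\qquad\tfrac12\le c\le1 .
\]

By Lemma \ref{l:gauss}(i), the mean of $Q$ at the maximizer of $\tilde G-Q$ is $R_L+\operatorname{tr}(V^{-1}\Gamma)/(2L)$. Lemma \ref{l:gauss}(ii) with $c=1-L^{-5/4}$ yields
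\[
R_L+\frac{\operatorname{tr}(V^{-1}\Gamma)}{2L}\le L^{5/4}\{\tilde\Phi(1-L^{-5/4})-\tilde\Phi(1)\}\le R(v^*)+CL^{-5/4}.
\]
The constants are uniform over $\Theta$, and the hypothesis of the theorem bounds the trace away from zero. Taking $L$ large proves (b). \qed

\end{document}
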